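# What a Masked MDP Will Not Confess in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the masked MDPs of Reboul, Croissant and Halconruy, an action is valid when an unknown $d$-dimensional linear score is positive, and every attempt reveals the exact score. With horizon $H$, regret $Hd$ is always achievable in polynomial time, and planned exploration aims to do much better on favourable instances. We show that, unless NP = RP, no polynomial-time learner can be guaranteed to save even a fixed fraction of $Hd$ on such instances.

For every $\varepsilon>0$, every such learner has regret at least $(1-\varepsilon)Hd$ on deterministic instances where one fixed action sequence is optimal for every mask in the prior. With the unit ball as prior, the same bound holds on instances whose optimal regret is at most $H+d^{1+\varepsilon}$. For no-regret learners, it also holds where the clearing price of $\lambda$-planning is zero. Finally, unless UP ⊆ P/poly, it holds on every task of a long chain of nearly identical tasks.

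## 1 Introduction

Action masks are the usual way to tell a reinforcement learning agent which actions are unavailable. When the mask is too expensive to compute in advance, the agent must discover it by trying actions, and each failure costs the rest of an episode.

Reboul, Croissant and Halconruy (2026), henceforth RCH, isolate this problem. They show that its minimax regret has order $Hd$, because each avoidable failure reveals a new direction of the mask parameter. They then give an example in which the dependence on $H$ and $d$ can be made additive. To exploit such instances they propose $\lambda$-planning, and they apply it to transfer between tasks.

This raises the question of how much of $Hd$ an efficient learner can save when the instance allows a saving. We determine the answer, including the leading constant.

| Result | Instances | Regret with unlimited computation | Forced on efficient learners |
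|---|---|---|---|
| Theorem 2.2 | Unit-ball prior | at most $H+d^{1+\varepsilon}$ | $(1-\varepsilon)Hd$ |
| Theorem 3.1 | Clearing price zero | $0$ | $(1-\varepsilon)Hd$, if no-regret |
| Theorem 4.1 | Single-step transfer | $0$ | $(1-\varepsilon)Hd$ |
| Theorem 4.2 | Chain of $K$ tasks | $0$ | $(1-\varepsilon)KHd$ |

The first three rows assume NP ≠ RP, and the last assumes UP ⊄ P/poly. An efficient learner matches every row up to the factor $1-\varepsilon$.

The closest earlier hardness result is that of Brukhim et al. (2025). They construct a noiseless bandit class in which two queries find the best arm, although no efficient algorithm does. Kane et al. (2022) reduce Unique-SAT to reinforcement learning with linear value functions. We borrow from both the idea of hiding good behaviour behind a satisfying assignment. Their instances have exponentially many arms or states, whereas ours are given as explicit tables.

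Hardness is also known for the optimistic step in linear bandits (Dani et al., 2008), for evaluating asymptotic regret lower bounds (Boone and Maillard, 2025), for robust bandits (Kosoy and Pathak, 2026), and for routing with unknown blockages (Papadimitriou and Yannakakis, 1991).

The difficulty particular to masked MDPs is that $d$ independent scores reveal the entire mask. A bound of $(1-\varepsilon)Hd$ must therefore keep the answer hidden from a learner that has adaptively read almost all of the parameter, without noise. Lemma 2.3 does this with polynomially many actions.

We first describe the setting. Section 2 treats the unit ball and presents the lemma. Section 3 turns to $\lambda$-planning, and Section 4 to transfer. Full proofs are in the appendix.

### 1.1 Setting

An *instance* consists of a finite MDP $(\mathcal S,\mathcal A,P,r,H)$ with rewards in $[0,1]$, an initial state, features $\phi(s,a)\in\mathbb R^d$, and a prior set $\mathcal C_0\subset\mathbb R^d$. The MDP is linear:
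$$r(s,a)=\phi(s,a)^\top\theta_r,\qquad P(s,a,s')=\phi(s,a)^\top\theta_P(s').$$
The learner knows the whole instance. Our priors are always Euclidean balls.

The mask parameter $u\in\mathcal C_0$ is unknown. Playing $(s,a)$ reveals the score $\phi(s,a)^\top u$. If the score is positive, the pair is *valid* and the MDP proceeds. Otherwise the episode ends with no further reward.

Let $V^u$ be the optimal value under $u$. The expected regret of a learner is
$$R_T(u)=TV^u-\mathbb E_u[\text{total reward in the first $T$ episodes}].$$
It is nondecreasing in $T$.

## 2 Efficient mask learning

### 2.1 Learning problems with bounded computation

The best guarantee available on a given instance is
$$\mathrm{Opt}=\inf_{\text{learners}}\ \sup_{u\in\mathcal C_0}\ \sup_T R_T(u).$$

Instances are encoded as tables of rationals, with $H$ in unary. A learner is *efficient* if it computes each action in randomised time polynomial in the lengths of the instance and the history. Our lower bounds use only rational $u$, so scores can be passed to the learner exactly. They allow the learner to keep memory and to adapt within episodes.

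Throughout, fix rationals $\varepsilon\in(0,1)$, $\kappa>0$ and $\rho\in(0,1/4]$. **All hard instances have horizon $H=\lceil d^\kappa\rceil$.** The learner may depend on these three constants.

### 2.2 Regret bounds

The upper bound is essentially the action optimism of RCH (Appendix D). Call a pair *deleted* if its feature lies in the span of the observed features and its implied score is nonpositive.

**Proposition 2.1.** *Before each episode, treat all undeleted pairs as valid and compute an optimal policy. This learner is efficient and satisfies $R_T(u)\le Hd$ for all $T$ and $u$.*

*Proof.* The planned value is at least $V^u$. The episode follows the planning model unless an undeleted invalid pair is played, and that event costs at most $H$. Each occurrence enlarges the span of the observed features, so there are at most $d$ occurrences. ∎

Our first theorem uses the prior of RCH's minimax results.

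**Theorem 2.2.** *Assume NP ≠ RP. For every efficient learner there are instances of arbitrarily large dimension $d$, with $\mathcal C_0$ the unit ball, and masks $u\in\mathcal C_0$ such that*
$$\mathrm{Opt}\le H+d^{1+\varepsilon}\qquad\text{and}\qquad R_d(u)\ge(1-\varepsilon)Hd.$$
*In these instances, all pairs have reward $1$ and the same next-state distribution.*

For $H=d^2$, an unrestricted learner loses about one episode's reward in total. The efficient learner loses at least $(1-\varepsilon)d$ episodes' worth.

*Proof sketch.* The initial state has many actions, which we call doors. The other states check that the mask encodes the unique satisfying assignment of a formula, and that a door named by this assignment is valid. Any mask failing these checks has small value. A learner that can solve the formula therefore knows the only door worth trying.

Conversely, a learner that finds this door early lets us discard three quarters of any list of candidate prefixes of the assignment. Repeating this solves the formula. See Appendices B.2–B.4. ∎

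### 2.3 The lock

With only $d$ doors, random search finds the valid one after about $d/2$ attempts. To approach $d$, we use many more doors than dimensions and hide the valid one under Gaussian noise.

Let $q=\lceil36/\varepsilon\rceil$ and $\beta=1/q$. For a large power of two $D$, set
$$N=D^{2q},\qquad T_0=\lfloor(1-15\beta)D\rfloor,\qquad \alpha=qD^{D+1},\qquad \tau=(1-3\beta)\alpha D.$$
Choose an integer $\sigma$ with
$$(1-6\beta)\alpha D\le\sigma\sqrt{2D\ln N}\le(1-5\beta)\alpha D.\tag{1}$$
All these numbers have bit length polynomial in $D$. Let $\xi$ be the discrete Gaussian on $\mathbb Z^D$, with probabilities proportional to $e^{-\|\xi\|^2/2\sigma^2}$.

A *frame* is a list $g_1,\dots,g_N\in\{\pm1\}^D$. For $Q\subseteq[N]$, let $\Pi_Q$ be the orthogonal projection onto the span of $\{g_j:j\in Q\}$. The *shadow* of $Q$ is
$$L(Q)=\{j:\|\Pi_Qg_j\|^2\ge(1-14\beta)D\}\supseteq Q.$$
The frame is *spread* if $|g_i^\top g_j|\le\beta D$ for all $i\ne j$, and $|L(Q)|\le2D$ whenever $|Q|\le T_0$.

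A *searcher* is any randomised procedure, efficient or not, that adaptively chooses at most $T_0$ indices $j$ and is told $g_j^\top\zeta$ for each. We write $L$ for the shadow of its queries. Under $\mathbb P_0$ the hidden vector is $\zeta=\xi$. Under $\mathbb P_J$, for $J\in[N]$, it is $\zeta=\xi+\alpha g_J$.

Finally, $z\in\tau^{-1}\mathbb Z^D$ is *$J$-planted* if
$$\|z\|_\infty\le1,\qquad g_J^\top z\ge1+2\beta,\qquad g_j^\top z\le1\quad(j\ne J).$$

**Lemma 2.3.** *As $D\to\infty$, a uniformly random frame is spread with probability $1-o(1)$. For large $D$, every spread frame and every $J$ satisfy the following.*

1. *Under $\mathbb P_J$, the vector $\zeta/\tau$ is $J$-planted with probability $1-o(1)$, uniformly in the frame and in $J$.*
2. *For every searcher,*
$$\mathbb P_0(J\in L)\ \ge\ \Big(\frac{\mathbb P_J(J\in L)}3\Big)^{q+1}\frac{D^2}{N}.$$

An average index belongs to the shadow with probability at most $2D/N$. Suppose a searcher finds one particular planted door with constant probability. By part 2, it favours that door by a factor of order $D$ even when nothing is planted. A reduction can detect this bias without knowing which door to plant.

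## 3 Planned exploration

Given a version space $\mathcal V$, RCH call a pair certified if its score has the same strict sign throughout $\mathcal V$. Their auxiliary MDP keeps the certified valid pairs and removes the certified invalid ones. Playing any other pair ends the episode with reward $\lambda$.

The *clearing price* is the least $\lambda\ge0$ at which the auxiliary value reaches $\sup_{u\in\mathcal V}V^u$. It is at most $H$. The $\lambda$-planning algorithm plays an optimal auxiliary policy at this price. By their Proposition 3.2, its regret is bounded by the prices paid for the at most $d$ directions it resolves.

Call a learner *no-regret* if, for some $\delta>0$, it satisfies $R_T(u)\le\mathrm{poly}(\text{instance size})\,T^{1-\delta}$ on all instances.

**Theorem 3.1.** *Assume NP ≠ RP. For every efficient no-regret learner there are deterministic instances of arbitrarily large dimension on which:*

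1. *the clearing price is zero at every version space;*
2. *$\lambda$-planning and version-space optimism have zero regret for every mask;*
3. *the learner has $R_T(u)\ge(1-\varepsilon)Hd$ for some $u\in\mathcal C_0$ and some $T$.*

The proof, in Appendix B.5, offers a safe action beside the lock. Opening the lock can be worthwhile only if a given formula is satisfiable. A learner that cannot refute the formula has to explore.

Hence no efficient learner attains the clearing-price bound, even with a polynomial multiplicative loss and an additive slack smaller than $(1-\varepsilon)Hd$. RCH describe both of their algorithms as computationally efficient. Unless NP = RP, neither runs in worst-case polynomial time. Their recursion for a fixed $\lambda$ is efficient, and the obstacle is the optimistic value $\sup_{u\in\mathcal V}V^u$.

## 4 Application to Transfer Learning

Transfer gives the learner a small ball around a known source mask. In this setting the gap is as large as it can be. Write $u^\circ=(-\tfrac12,0,\dots,0)$.

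### 4.1 Single-step transfer

**Theorem 4.1.** *Assume NP ≠ RP. For every efficient learner there are deterministic instances of arbitrarily large dimension, with $\mathcal C_0=B(u^\circ,\rho)$, such that:*

1. *one fixed action sequence is optimal for every $u\in\mathcal C_0$, so $\mathrm{Opt}=0$;*
2. *$R_d(u)\ge(1-\varepsilon)Hd$ for some $u\in\mathcal C_0$.*

Nothing is assumed about the learner's behaviour on other instances. It may be designed solely for instances that need no exploration.

The proof places the checks of Theorem 2.2 in sequence and withholds all reward until they are passed. Every mask that fails a check then has value exactly zero.

### 4.2 Multiple-step transfer

In Theorem 4.1, finding the right action sequence once settles all later tasks. One might therefore hope that precomputation or experience removes the gap in general. The next theorem rules this out.

A learner *with advice* also receives a polynomial-length string that may depend arbitrarily on the instance. It keeps its memory between tasks. Recall that UP is the class of NP languages having a verifier with at most one witness per input. The assumption UP ⊄ P/poly holds, for example, if factoring has no polynomial-size circuits.

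**Theorem 4.2.** *Assume UP ⊄ P/poly. There is a fixed sequence of deterministic instances $I_\nu$, of size polynomial in $\nu$, with $\mathcal C_0=B(u^\circ,1/4)$ and $\mathrm{Opt}=0$, that has the following property.*

*Take any efficient learner with advice and any polynomial $K=K(\nu)$. For infinitely many $\nu$ there are masks $u^{(0)}=u^\circ,u^{(1)},\dots,u^{(K)}\in\mathcal C_0$, all within distance $\rho$ of one another, such that the learner has expected regret at least $(1-\varepsilon)Hd$ on each of tasks $1,\dots,K$. Each task lasts $d$ episodes.*

Here the zero-regret learner adapts within an episode. If it must commit to a Markov policy before each episode, it loses at most $H$ per task. The benchmark learners in the other three theorems already obey this restriction. The proof is in Appendix B.6.

## 5 Conclusion

Under the stated assumptions, the guarantee $Hd$ of action optimism cannot be improved by any constant factor in polynomial time. This remains true on instances where zero regret is possible, and after polynomially many related tasks.

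These are worst-case results, and they do not conflict with the gains RCH observe on random instances. Our constructions use $d^{O(1/\varepsilon)}$ actions and a horizon growing with $d$. We do not determine the best constant for $O(d)$ actions or a bounded horizon.

# Appendix

Appendix A lists the notation. Appendix B.1 analyses the lock, B.2 and B.3 build the instances, and B.4–B.6 prove the theorems.

## A Notations

| Symbol | Meaning |
|---|---|
| $q$, $\beta=1/q$ | accuracy constants, with $18\beta\le\varepsilon/2$ |
| $D$, $N$, $T_0$ | lock dimension, number of doors, query budget |
| $\alpha$, $\sigma$, $\tau$ | planted amplitude, noise width, door threshold |
| $g_j$, $L$ | door vectors, shadow of the queries |
| $F$, $n$, $m$ | CNF formula, its numbers of variables and clauses |
| $p_j$ | label of door $j$, a candidate prefix of an assignment |
| $w=(x,b,z)$ | variables read by the gates |
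| $M$, $\Gamma$ | number of core gates, scale of $x$ and $b$ |
| $u(z)$ | mask built from a planted vector $z$ |

## B Proofs

We use the following published facts.

**(F1)** For $v\ne0$ and $t>0$, we have $\mathbb P(v^\top\xi\ge t)\le e^{-t^2/(2\sigma^2\|v\|^2)}$. One can sample $\xi$ to total variation error $2^{-D}$ in time $\mathrm{poly}(D,\log\sigma)$ (Canonne et al., 2020).

**(F2)** Let $\Lambda\subset\mathbb R^D$ be a lattice whose real span is spanned by lattice vectors of length at most $l$. If $\sigma\ge l\sqrt{\ln(6D)}$, then the sums $\sum_{v\in\Lambda}e^{-\|v+c\|^2/2\sigma^2}$, for $c\in\operatorname{span}\Lambda$, are within a factor $3$ of one another (Micciancio and Regev, 2007, Lemma 3.3; Regev, 2009, Claim 3.8).

**(F3)** Let $g$ be uniform on $\{\pm1\}^D$, let $\Pi$ be an orthogonal projection, and let $0<t\le D$. Then $\mathbb P(\|\Pi g\|^2\ge\operatorname{rank}\Pi+t)\le2e^{-c_0t^2/D}$ for an absolute constant $c_0>0$ (Rudelson and Vershynin, 2013).

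**(F4)** A multiset in $\{\pm1\}^D$ whose coordinates are uniform and four-wise independent can be constructed in polynomial time (Alon et al., 1986).

**(F5)** Suppose a randomised polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every CNF formula that has exactly one. Then NP = RP (Valiant and Vazirani, 1986).

### B.1 Proof of Lemma 2.3

Truncated likelihood ratios were used against adaptive queries by Simchowitz et al. (2018). Smoothing a kernel lattice to handle exact integer measurements appears in Gribelyuk et al. (2025). We use both ideas in part 2.

**Spread frames.** By Hoeffding's inequality, the inner-product condition fails with probability at most $2N^2e^{-\beta^2D/2}$.

If $|Q|\le T_0$ and $|L(Q)|>2D$, then $L(Q)$ contains a set $Q'$ of $D$ indices outside $Q$. Fix $Q$ and $Q'$, and condition on the vectors indexed by $Q$. By (F3) with $t=\beta D$ and independence,
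$$\mathbb P(Q'\subseteq L(Q))\le(2e^{-c_0\beta^2D})^D.$$
There are at most $(N+1)^{2D}=e^{O(D\log D)}$ pairs $(Q,Q')$. A union bound finishes the argument.

**Part 1.** By (F1) and (1), each of the following events fails with at most the stated probability.

- $g_j^\top\xi\le(1-4\beta)\alpha D$ for all $j$: probability $N^{1-((1-4\beta)/(1-5\beta))^2}\le N^{-2\beta}$.
- $g_J^\top\xi\ge-\beta\alpha D$: probability $N^{-\beta^2}$.
- $\|\xi\|_\infty\le\alpha D/2$: probability $2DN^{-D/4}$.

Suppose all three hold. For $j\ne J$ we have $g_j^\top\zeta\le(1-4\beta)\alpha D+\alpha\beta D=\tau$. We also have $g_J^\top\zeta\ge(1-\beta)\alpha D\ge(1+2\beta)\tau$ and $\|\zeta\|_\infty\le\alpha D/2+\alpha\le\tau$.

**Part 2.** By convexity of $t\mapsto t^{q+1}$, it suffices to treat deterministic searchers.

Consider the histories of queries and answers that the searcher can produce from some $\zeta\in\mathbb Z^D$. Call a history $h$ *critical* if $J$ is outside the shadow of its queries, but the next query puts $J$ in the shadow. The empty history may be critical. The event $E=\{J\in L\}$ is the disjoint union, over critical $h$, of the events that $h$ occurs.

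Fix a critical $h$, and let $\Pi$ project onto the span of its queried vectors. The integer vectors producing $h$ form a coset $\zeta_h+\Lambda$, where $\Lambda=\mathbb Z^D\cap\ker\Pi$. The queried vectors have entries $\pm1$. Cramer's rule and Hadamard's inequality therefore show that $\ker\Pi$ is spanned by integer vectors of length at most $D^D$. For large $D$, (1) gives $\sigma\ge\alpha\ge D^{D+1}$, so (F2) applies.

For $\mu\in\{0,1,1+\beta\}$, the vector $\mu\alpha g_J$ is integral. Let $\pi_\mu(h)$ be the probability of $h$ when $\zeta=\xi+\mu\alpha g_J$. With $Z$ the normalising constant of $\xi$, Pythagoras' theorem gives
$$\pi_\mu(h)=\frac{e^{f(\mu)}}Z\sum_{v\in\Lambda}e^{-\|v+c_\mu\|^2/2\sigma^2},$$
where
$$f(\mu)=-\frac{\|\Pi(\zeta_h-\mu\alpha g_J)\|^2}{2\sigma^2},\qquad c_\mu=(I-\Pi)(\zeta_h-\mu\alpha g_J).$$

The function $f$ is quadratic, with leading coefficient $-\chi_h$, where $\chi_h=\alpha^2\|\Pi g_J\|^2/2\sigma^2$. Hence
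$$f(1)=\frac{f(0)+qf(1+\beta)}{q+1}+\beta\chi_h.$$
Since $J$ is not yet in the shadow, (1) gives
$$\chi_h\le\chi:=\frac{1-14\beta}{(1-6\beta)^2}\ln N.$$
The three lattice sums are within a factor $3$ of one another, so
$$\pi_1(h)\le3e^{\beta\chi}\,\pi_0(h)^{1/(q+1)}\,\pi_{1+\beta}(h)^{q/(q+1)}.$$

Sum over critical histories. Hölder's inequality and $\sum_h\pi_{1+\beta}(h)\le1$ yield $\mathbb P_J(E)\le3e^{\beta\chi}\mathbb P_0(E)^{1/(q+1)}$. Equivalently,
$$\mathbb P_0(E)\ge(\mathbb P_J(E)/3)^{q+1}e^{-(1+\beta)\chi}.$$
Finally, $(1+\beta)(1-14\beta)\le1-13\beta\le(1-\beta)(1-6\beta)^2$. Therefore $e^{-(1+\beta)\chi}\ge N^{\beta-1}=D^2/N$. ∎

### B.2 Tying the lock to a formula

Let $F$ be a CNF formula with $n\ge3$ variables and $m$ nonempty clauses. We write assignments as vectors of signs. Put $M=3n+m+3$, and let $D$ be the least power of two with
$$D^{\min(\varepsilon,\kappa)}\ge6qM.\tag{2}$$
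Thus $D$ and $N$ are polynomial in the size of $F$. Put $\Gamma=\lceil D^2/\rho\rceil$. Take a frame and *labels* $p_1,\dots,p_N\in\{\pm1\}^\ell$, where $0\le\ell\le n$.

A *test* is a linear form in $w=(x,b,z)\in\mathbb R^n\times\mathbb R\times\mathbb R^D$. A *gate* is a set of tests. Given a threshold for the gate, a test *passes* if its value exceeds the threshold. The gate is *open* if some test passes. There are $M$ *core gates*.

| Gate | Tests |
|---|---|
| Door gate | $g_j^\top z$, for $j\in[N]$ |
| One variable gate per $i$ | $x_i/2$ and $-x_i/2$ |
| One gate per clause | its literals, each written $x_i$ or $-x_i$ |
| Two cap gates per $i$ | $4nq(b-x_i)$ in one, $4nq(b+x_i)$ in the other |
| Floor gate | $b/(2\Gamma)$ |
| Key gate | $g_j^\top z/(1+\beta)+\sum_{i\le\ell}(p_{j,i}x_i-b)$, for $j\in[N]$ |

Suppose $x^*$ satisfies $F$ and has prefix $p_J$. The pair $(x^*,J)$ *designates* one test in each core gate: test $J$ in the door and key gates, $x_i^*x_i/2$ in variable gate $i$, the first true literal of each clause, and the only test elsewhere.

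**Lemma B.1.** *Let $x^*$ satisfy $F$ and have prefix $p_J$, and let $z$ be $J$-planted. At threshold $1$, all core gates are open for*
$$w(z)=\Big(3\Gamma x^*,\ 3\Gamma+\frac1{2nq},\ z\Big).$$

*Proof.* The designated door, variable, clause, cap and floor tests have values at least $1+2\beta$, $3\Gamma/2$, $3\Gamma$, $2$ and $3/2$, respectively. Key test $J$ has value at least $(1+2\beta)/(1+\beta)-\beta/2>1$. ∎

**Lemma B.2.** *Suppose all thresholds lie in $[t,(1+\beta)t]$ for some $t\ge0$. Suppose also that all core gates are open and $\max_jg_j^\top z\le b$. Then $x^*=\operatorname{sign}(x)$ satisfies $F$. Moreover, for some $J$, the label $p_J$ is a prefix of $x^*$ and every test designated by $(x^*,J)$ passes.*

*Proof.* The variable gates give $|x_i|>2t$, and their passing tests are the designated ones. A passing literal is positive, so $x^*$ satisfies $F$. Every true literal has value above $2t$ and therefore passes. The cap and floor gates have one test each.

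The cap gates give $b>|x_i|$, so every summand in a key test is negative. Let key test $J$ pass. Then $g_J^\top z>(1+\beta)t$, so door test $J$ passes. If $p_J$ were not a prefix of $x^*$, one summand would be below $-b$. This would force $g_J^\top z>b$, contrary to the hypothesis. ∎

Call $(F,p)$ *admissible* if $F$ has exactly one satisfying assignment, the labels are distinct, and one label is a prefix of that assignment. In this case the designated tests do not depend on the mask.

### B.3 Two masked MDPs

In both constructions, gates are states and tests are actions. The initial state is the door gate. We identify a test with its coefficient vector $\psi$, and duplicate actions to give all states the same action set.

**The shuffled MDP.** Let $U$ be the multiset in (F4) together with its negatives. For each $v\in U$, add a *norm gate* with the single test $b-2Dv^\top z$. Give every state one further *blank* action, with $\psi=0$.

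Every pair has reward $1$. The next state is a uniform core gate with probability $1/2$, and a uniform norm gate otherwise. The feature of an action is $(1,\psi)$, so $d=D+n+2$. The constant first coordinate makes this a linear MDP. The prior is the unit ball. Under $u=(u_0,w)$, every gate has threshold $-u_0$.

For $(x^*,J,z)$ as in Lemma B.1, define
$$u(z)=\frac{(-1,w(z))}{4\Gamma d}.$$
This vector lies in the unit ball. At $w(z)$, every norm test has value at least $3\Gamma-2D^2>1$. Hence all gates are open under $u(z)$, and $V^{u(z)}=H$.

**Lemma B.3.** *If $(F,p)$ is admissible, the shuffled MDP has $\mathrm{Opt}\le H+d^{1+\varepsilon}$.*

*Proof.* Consider a learner with three phases.

1. Play blank actions until one fails.
2. Play the designated test at each core gate and the only test at each norm gate. Continue until an episode ends by a failure at a core gate.
3. In each state, play an undeleted action if there is one.

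If $u_0>0$, the first phase never ends and is optimal. Otherwise it lasts one episode and costs at most $H$. In that case the common threshold $t=-u_0$ is nonnegative and all blank actions are invalid.

All valid actions have the same reward and transition law. A policy is therefore optimal if it plays a valid action at every open gate. If all designated core tests pass, the second phase is optimal and never ends.

Suppose instead that some designated core test fails. We claim that each newly drawn state is closed with probability at least $1/(2M)$. This is immediate if a core gate is closed. Otherwise Lemma B.2 and the cap gates give $\max_jg_j^\top z>b>0$, so $\|z\|>b/\sqrt D$. For uniform $v\in U$,
$$\mathbb E(v^\top z)^2=\|z\|^2,\qquad\mathbb E(v^\top z)^4\le3\|z\|^4.$$
The Paley–Zygmund inequality and symmetry give $\mathbb P(v^\top z>\|z\|/2)\ge3/32$. Each such $v$ has a negative norm test. The next state is thus closed with probability at least $3/64\ge1/(2M)$, which proves the claim.

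It follows that the optimal value from any state is at most $2M$. Each episode of the second phase ends that phase, within two steps, with probability at least $1/(2M)$. The phase therefore costs at most $4M^2$ in expectation.

In the third phase, regret arises only when an invalid action is played at an open gate. That action is undeleted, so it reveals a new direction. This happens at most $d$ times and costs at most $2M$ each time.

The total is at most $H+4M^2+2Md\le H+6Md$. By (2), this is at most $H+d^{1+\varepsilon}$. ∎

**The chain MDP.** Number the core gates $1,\dots,M$, starting with the door gate. Every action at gate $c$ has reward $0$ and leads to state $c+1$. State $M+1$ is absorbing with reward $1$.

Write $u=(u_0,u_1,\dots,u_{M+1},v)$ with $v\in\mathbb R^{n+1+D}$, and put $w=\Delta v$. Here $\Delta$ is diagonal, with entries $8(n+1)\Gamma/\rho$ on $(x,b)$ and $2D/\rho$ on $z$. Let $\eta=1/(4\|\Delta\|)$, so $\eta\le\beta/4$. The features are
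$$\phi(c,\psi)=(1,\ \eta e_c,\ \Delta\psi/2)\quad(c\le M),\qquad\phi(M+1,\cdot)=(-1,\ \eta e_{M+1},\ 0).$$
Rewards and transitions are linear functions of the middle block. The dimension is $d=D+M+n+3$. Unless stated otherwise, the prior is $B(u^\circ,\rho)$.

For $(x^*,J,z)$ as in Lemma B.1, define
$$u(z)=\big(-\tfrac12,\ 0,\ \Delta^{-1}w(z)\big).$$
Its distance from $u^\circ$ is at most $\rho/(2\sqrt{n+1})+\rho/(2\sqrt D)\le\rho/2$. All thresholds equal $1$, so $V^{u(z)}=H-M$.

**Lemma B.4.** *In the chain MDP, let $u\in B(u^\circ,1/4)$. Either every policy has value zero, or the hypotheses of Lemma B.2 hold with $t\ge1/4$. In particular, for admissible $(F,p)$, the sequence of designated tests is optimal for every such $u$.*

*Proof.* The absorbing state has score $-u_0+\eta u_{M+1}>0$. Gate $c$ has threshold $-2u_0-2\eta u_c$. This lies in $[t,t+\eta]$, where $t=-2u_0-\eta/2\ge1/4$, and $\eta\le\beta t$.

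If a gate is closed, no reward is reachable. Otherwise the floor gate gives $b>\Gamma/2$. The bound $\|v\|\le1/4$ gives
$$g_j^\top z\le\sqrt D\cdot\frac D{2\rho}\le\frac\Gamma2\qquad\text{for all }j.$$
So Lemma B.2 applies. The designated tests then earn $H-M$, the largest possible return. ∎

Both MDPs, and the variants below, have $d\le D+2M$. By (2),
$$T_0\ge(1-16\beta)d,\qquad 2M\le\beta H.\tag{3}$$

### B.4 Proofs of Theorems 2.2 and 4.1

**Lemma B.5.** *Consider either MDP, built from a spread frame with $D$ large. Let $x^*$ satisfy $F$ and have prefix $p_J$. Suppose an efficient learner satisfies $R_d(u(z))<(1-\varepsilon)Hd$ for every $J$-planted $z$. Then a randomised polynomial-time procedure, given neither $x^*$ nor $J$, returns at most $N/4$ indices that include $J$ with probability at least $1-e^{-2D}$.*

*Proof.* Under $u(z)$, door $j$ has score $\gamma(g_j^\top z-1)$, where $\gamma=1/(4\Gamma d)$ in the shuffled MDP and $\gamma=1/2$ in the chain. The blank action, if present, has score $-\gamma$.

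Define a searcher that simulates the learner for $T_0$ episodes, enforcing its polynomial time bound. When the learner plays door $j$, the searcher queries $g_j^\top\zeta$. It stops if the answer exceeds $\tau$. Otherwise it reports the score $\gamma(g_j^\top\zeta/\tau-1)$ and ends the episode. A blank action is answered without a query.

If $z=\zeta/\tau$ is $J$-planted, this reproduces the interaction with $u(z)$ until door $J$ is played. No reward is earned before then, and no episode returns more than $V^{u(z)}\ge(1-\beta)H$. Let $\pi$ be the probability that the searcher queries $J$. By (3),
$$(1-\varepsilon)Hd>R_{T_0}(u(z))\ge(1-\pi)T_0V^{u(z)}\ge(1-\pi)(1-\varepsilon/2)Hd.$$
Thus $\pi\ge\varepsilon/2$. Part 1 of Lemma 2.3 gives $\mathbb P_J(J\in L)\ge\varepsilon/4$. For large $D$, part 2 then gives
$$\mathbb P_0(J\in L)\ge(\varepsilon/12)^{q+1}\frac{D^2}N\ge\frac{17D}N.$$

Run the searcher $N$ times independently under $\mathbb P_0$, using the sampler in (F1). Compute each shadow by rational linear algebra. Return the indices that appear in at least $8D$ shadows.

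Each shadow has at most $2D$ elements, so at most $N/4$ indices are returned. Allowing for sampling error, the number of shadows containing $J$ is binomial with mean at least $16D$. By a Chernoff bound, it is below $8D$ with probability at most $e^{-2D}$. ∎

The remaining step is the prefix-pruning argument used for membership comparable sets (Ogihara, 1995; see also Sivakumar, 1999).

Suppose an efficient learner violates either theorem. Use the shuffled MDP for Theorem 2.2 and the chain MDP for Theorem 4.1. By Lemma B.3 or B.4, the regret hypothesis of Lemma B.5 holds for every sufficiently large admissible $(F,p)$.

Let $F$ have exactly one satisfying assignment $x^*$. If $2^n\le N$, or if $F$ has bounded size, find $x^*$ by exhaustive search. Otherwise draw a random frame, and take as labels all $N$ strings of length $\log_2N$. Repeat the following until the labels have length $n$.

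1. Apply Lemma B.5 and keep the at most $N/4$ labels returned.
2. Extend each of them by one sign, in both ways.
3. Add arbitrary strings of the new length to obtain $N$ distinct labels.

Finally, test all labels against $F$.

As long as the correct prefix survives, $(F,p)$ remains admissible. The algorithm therefore finds $x^*$ in polynomial time with probability at least $1-o(1)-ne^{-2D}$. By (F5), NP = RP. ∎

### B.5 Proof of Theorem 3.1

Given any CNF formula $F$, build the chain MDP with empty labels, so $\ell=0$. Add a *safe* action at the initial state, leading to a new absorbing state. This action and the actions of the new state have reward $1-2\beta$ and feature $(-1,\eta e_{M+2},0)$, using one new coordinate. They are valid throughout the prior, and the safe route has value $(1-2\beta)H$.

If $F$ is unsatisfiable, Lemmas B.2 and B.4 show that every route through a door has value zero under every mask. The safe route is then certified and optimal for every mask, so the clearing price is zero. At $\lambda=0$, a route through a door has auxiliary value zero. Both algorithms of RCH therefore choose the safe route. This proves properties 1 and 2 for unsatisfiable $F$.

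Suppose an efficient no-regret learner has $R_T(u)<(1-\varepsilon)Hd$ for all $T$, all rational $u\in\mathcal C_0$, and all large unsatisfiable $F$. We use it to decide satisfiability.

Draw a frame, a uniform $J$, and $\zeta\sim\mathbb P_J$. Simulate the learner for $T_1$ episodes, answering doors as in Lemma B.5 and giving safe actions their score $1/2$. Accept if door $J$ is played. Here $T_1$ is a polynomial large enough that the no-regret guarantee is at most $\varepsilon\beta HT_1/8$. Up to events of probability $o(1)$, the frame is spread, the sample is exact, and $z=\zeta/\tau$ is $J$-planted.

**If $F$ is satisfiable,** then $V^{u(z)}\ge(1-\beta)H$, and no episode returns more than $V^{u(z)}$. An episode that avoids door $J$ returns at most $(1-2\beta)H$. Hence
$$\beta HT_1\,\mathbb P(J\text{ is never played})\le\varepsilon\beta HT_1/8.$$
We accept with probability at least $1-\varepsilon/8-o(1)$.

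**If $F$ is unsatisfiable,** the simulation agrees with the mask $(-\tfrac12,0,\Delta^{-1}(0,0,z))\in\mathcal C_0$. Each play of a door costs $(1-2\beta)H$. By Markov's inequality and (3), more than $T_0$ doors are played with probability at most
$$\frac{1-\varepsilon}{(1-2\beta)(1-16\beta)}\le1-\frac\varepsilon2.$$
The simulation, cut off after $T_0$ door plays, is a searcher that does not depend on $J$. Put $\bar\pi=N^{-1}\sum_J\mathbb P_J(J\in L)$. Lemma 2.3 and Jensen's inequality give
$$(\bar\pi/3)^{q+1}\le D^{-2}\sum_J\mathbb P_0(J\in L)\le2/D.$$
So door $J$ is among the first $T_0$ plays with probability $o(1)$. We accept with probability at most $1-\varepsilon/2+o(1)$.

The two acceptance probabilities differ by a constant. Thus SAT is in BPP, which implies NP = RP by self-reducibility. ∎

### B.6 Proof of Theorem 4.2

**The instances.** Take a language $Y$ in UP but not in P/poly. For inputs $y$ of length $\nu$, let witnesses $\omega$ have polynomial length $n_1\ge\nu$. Identify bits with signs.

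Let $F_\nu$ be the standard gate-by-gate CNF encoding of the statement
$$\omega\text{ is a witness for }y,\quad\text{and}\quad h=\Omega\omega+o\ \text{ over }\mathbb F_2,$$
where $\Omega$ is an $n_1\times n_1$ matrix. The entries of $y$, $\Omega$ and $o$ are variables of the formula, which we call *public*. Each public assignment has at most one satisfying extension.

List the bits of $h$ first among the variables. Use as labels all strings of length $k=\log_2N$. Since $k=O(\log\nu)$, we have $k\le n_1$ for large $\nu$. Fix a spread frame and build the chain MDP, with prior $B(u^\circ,1/4)$.

Before the door gate, insert a path of single-action states with reward zero, and start episodes at its beginning. Each new state $c$ gets its own coordinate in the middle block. The first has feature $(-1,\eta e_c,0)$. For each public variable $i$, there is one with feature $(-1,\eta e_c,\eta\Delta e_i)$. Their scores are at least $1/4-\eta/4-1/16>0$ throughout the prior. This defines $I_\nu$. It has $d\le D+2M$, and at most $2M$ states precede the reward.

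**Zero regret is possible.** Let $c'$ be the first inserted state, and let $c$ be the state for variable $i$. The difference between their scores is $\eta(x_i+u_c-u_{c'})$. If all gates are open, then $|x_i|>1/2\ge|u_c-u_{c'}|$, so this difference has the sign of $x_i$.

An unrestricted learner reads these signs, computes their satisfying extension if there is one, and plays its designated tests. By Lemmas B.2 and B.4, it earns the maximum reward whenever any reward is reachable. Hence $\mathrm{Opt}=0$.

**One task is hard.** Let $\mathcal U_\nu$ be the set of all masks $u(z)$, over all satisfying assignments of $F_\nu$ and the corresponding planted vectors. These masks have polynomial bit length and lie within $\rho/2$ of $u^\circ$.

Suppose that, for all large $\nu$, an efficient learner with advice has $R_d(u)<(1-\varepsilon)Hd$ throughout $\mathcal U_\nu$. Under $u(z)$, the inserted states' scores depend only on the public assignment. They can therefore be simulated, and the proof of Lemma B.5 applies. Given $y\in Y$, $\Omega$ and $o$, it produces at most $N/4$ candidates for the first $k$ bits of $\Omega\omega+o$.

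Maintain a set $W$ of at most $2N^2$ candidate prefixes of $\omega$, all of one length $l$. Start with the empty prefix. Draw $o$ and the first $l$ columns of $\Omega$ uniformly, and set the other columns to zero. This hashes $W$ pairwise independently into $N$ buckets.

Each bucket size has mean and variance at most $2N$. By Chebyshev's inequality and a union bound, all buckets have size at most $4N$ with probability at least $1/2$. Redraw, up to $\nu$ times, until this holds.

Now keep only the prefixes in the at most $N/4$ candidate buckets. At most $N^2$ remain, so extending each in both ways restores $|W|\le2N^2$. After $n_1$ rounds, check every member of $W$ with the verifier.

This finds the witness of each $y\in Y$ with probability $1-o(1)$, and never accepts $y\notin Y$. Supplying the frame as advice and fixing the randomness after amplification (Adleman, 1978) puts $Y$ in P/poly, a contradiction.

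**Every task is hard.** Suppose that some learner admits no chain as in the theorem, for all large $\nu$. Build a chain from $\mathcal U_\nu$ greedily, each time appending a mask on which the learner's expected regret for the next task is at least $(1-\varepsilon)Hd$. All these masks, together with $u^\circ$, are within distance $\rho$ of one another. The process must therefore stop after some $i<K$ tasks.

Add these $i$ masks to the advice. A new learner simulates the corresponding tasks internally and treats the real task as task $i+1$. It is efficient, has polynomial advice, and has regret below $(1-\varepsilon)Hd$ throughout $\mathcal U_\nu$. This contradicts the previous step. ∎
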